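\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage{cite}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\CC}{\textnormal{C}}

\title{\textbf{Network Decoding by Cancellation:\\ A Short Proof of the Capacity of Family E}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Hojny, K\i l\i\c{c}, Kurz and Ravagnani determined the one-shot capacity of the networks of Family~E, in which an adversary may alter up to $t$ of the $2t+1$ edges leaving the source. This paper gives a short, self-contained proof of their formula for every $t\ge1$ and every alphabet. To achieve capacity, each intermediate node cancels pairs of distinct symbols, as in the Boyer--Moore majority vote, and reports what is left. The terminal then takes a single majority vote. For the converse, we list inputs that one of the nodes must tell apart. Both arguments handle even and odd $t$ together. With small changes, they also determine the one-shot capacity of every simple 2-level network with exactly $2t+1$ source edges, against the same adversary.
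\end{abstract}

\medskip

\section{Introduction}

In network coding~\cite{ahlswede}, the nodes between a source and its terminals may compute with the symbols they receive. Error correction in this setting is well understood when every edge can be attacked and the alphabet is a suitably large field; see~\cite{yeungcai,silva}. Much less is known when the adversary is confined to some of the edges~\cite{ravagnani}. The cut-set bound then fails to be sharp already for the four-vertex Diamond Network~\cite{diamond}.

Beemer, K\i l\i\c{c} and Ravagnani~\cite{decoding} singled out five families of networks, A to~E, as test cases for restricted adversaries. Family~B was studied further in~\cite{kurz}, and repeated uses of Families C, D and~E in~\cite{multishot}. The network $\mathfrak{E}_t$ of Family~E has two intermediate nodes, which receive $t$ and $t+1$ symbols from the source and send one symbol each to the terminal. Up to $t$ of the source's symbols may be corrupted. Its one-shot capacity was shown to be less than~$1$ in~\cite{decoding}, and was computed by Hojny, K\i l\i\c{c}, Kurz and Ravagnani~\cite[Theorem~3.8]{hkkr}. Their result says that, for $t=2m+\alpha$ with $\alpha\in\{0,1\}$, one can send $M\ge2$ messages over an alphabet $\mA$ if and only if
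\begin{equation}\label{eq:main}
M(m+1)+\alpha\le|\mA|.
\end{equation}
The proof in~\cite{hkkr}, which is the only one we know of, consists of an upper and a lower bound for each parity of~$t$. The two lower bounds use different schemes, whose decoders are analyzed by distinguishing how the errors are split between the nodes.

The aim of this paper is to give a simpler proof. We let each node delete pairs of distinct symbols until its word is constant. Such a deletion never destroys a majority, so no analysis of error patterns is needed, and the left-hand side of~\eqref{eq:main} is just the number of words that can remain at the larger node. Cancellation is the idea behind the majority vote algorithm of Boyer and Moore~\cite{boyermoore}; see also~\cite{misragries}. It is also known that summaries of this kind can be computed separately and then merged~\cite{mergeable}. Our contribution is the observation that they meet the capacity of Family~E exactly. The converse is a fooling-set argument in the sense of communication complexity~\cite{kn}. It uses words on two symbols, as do~\cite[Lemmas~3.4 and~3.5]{hkkr}, and we arrange these words so that one comparison covers both parities. No result from the cited works is used in our proofs.

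Section~\ref{sec:model} fixes the model, and Section~\ref{sec:E} contains the whole proof for Family~E. Section~\ref{sec:general}, which is not needed for that proof, extends the argument to all simple 2-level networks with $2t+1$ source edges. Section~\ref{sec:conclusion} closes with a question.

\section{Problem Statement and Communication Model}
\label{sec:model}

We use the model of~\cite{decoding,hkkr}, restricted to the networks we need. Throughout, $t\ge1$ is an integer and $\mA$ is a finite \textbf{alphabet} with $|\mA|\ge2$.

\begin{definition}
For positive integers $n_\ell$ and $o_\ell$, the \textbf{simple 2-level network}
$$\mN=([n_1,\ldots,n_k],[o_1,\ldots,o_k])$$
has a source $S$, a terminal $T$, and intermediate nodes $V_1,\ldots,V_k$. There are $n_\ell$ edges from $S$ to $V_\ell$ and $o_\ell$ edges from $V_\ell$ to $T$. The set of edges leaving $S$ is denoted by $\mU_S$. A \textbf{network code} $\mF$ consists of functions $\mF_{V_\ell}\colon\mA^{n_\ell}\to\mA^{o_\ell}$, and an \textbf{outer code} is a nonempty set $\mC\subseteq\mA^{n_1+\cdots+n_k}$.
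\end{definition}

The source sends a codeword of $\mC$ along $\mU_S$, one symbol per edge, and the adversary changes at most $t$ of these symbols. Each node $V_\ell$ applies $\mF_{V_\ell}$ to the word it receives, and the results reach $T$ unchanged.

\begin{definition}
The code $\mC$ is \textbf{unambiguous} for $\mF$ if no two distinct codewords can lead to the same word at~$T$. The (\textbf{one-shot}) \textbf{capacity} $\CC_1(\mN,\mA,\mU_S,t)$ is the maximum of $\log_{|\mA|}|\mC|$ over all pairs $(\mC,\mF)$ such that $\mC$ is unambiguous for $\mF$.
\end{definition}

\begin{notation}
We write $a^r$ for the word made of $r$ copies of the symbol $a$; thus $a^0$ is the empty word. Concatenation is written as juxtaposition, with a bar between the inputs of different nodes. A symbol is the \textbf{majority} of a word if it fills more than half of the positions. Hence the adversary can turn $a^{2t+1}$ into a word of $\mA^{2t+1}$ exactly when $a$ is the majority of that word.
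\end{notation}

\section{The Capacity of Family E}
\label{sec:E}

Family~E consists of the networks
$$\mathfrak{E}_t=([t,t+1],[1,1]).$$
In this section we write $t=2m+\alpha$ with $m\in\Z$ and $\alpha\in\{0,1\}$. We prove that~\eqref{eq:main} is necessary, and then that it is sufficient.

\begin{lemma}
\label{lem:upper}
If $\mathfrak{E}_t$ has an unambiguous code $\mC$ of size $M\ge2$ for some network code $\mF$, then $M(m+1)+\alpha\le|\mA|$.
\end{lemma}

\begin{proof}
Two codewords that agree on an edge differ in at most $2t$ positions, so the adversary could turn them into the same word. Thus the codewords carry $M$ distinct symbols on every source edge. After renaming the symbols on each edge, and adjusting $\mF$ to the new names, we have $\Z_M\subseteq\mA$ and $\mC=\{a^{2t+1}\mid a\in\Z_M\}$, where $\Z_M$ denotes the integers modulo $M$.

Take all pairs $(a,i)$ with $a\in\Z_M$ and $0\le i\le m$, together with $(0,m+1)$ if $\alpha=1$. To each of these $M(m+1)+\alpha$ pairs attach the input
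$$y_{a,i}=a^{t+1-i}(a+1)^i$$
of $V_2$. It suffices to show that different pairs give different outputs in $\mA$.

Let $(a,i)\neq(a',j)$ be two of the pairs, with $i\le j$, so that $i\le m$. Some $b\in\Z_M\setminus\{a\}$ occurs more than $i$ times in $y_{a',j}$. Indeed, if $a'=a$ then $a+1$ occurs $j>i$ times, and otherwise $a'$ occurs $t+1-j\ge m+1$ times. Consequently,
$$a^ib^{t-i}\mid y_{a,i}\ \text{ has majority } a,
\qquad\text{while}\qquad
a^ib^{t-i}\mid y_{a',j}\ \text{ has majority } b.$$
These two words can arise from different codewords, and they agree at $V_1$. Therefore $\mF_{V_2}(y_{a,i})\neq\mF_{V_2}(y_{a',j})$.
\end{proof}

\begin{lemma}
\label{lem:lower}
If $M\ge1$ and $M(m+1)+\alpha\le|\mA|$, then $\mathfrak{E}_t$ has an unambiguous code of size $M$ for some network code.
\end{lemma}

\begin{proof}
Choose $\mB\subseteq\mA$ of size $M$ and let $\mC=\{a^{2t+1}\mid a\in\mB\}$. Each node first overwrites the symbols outside $\mB$ with a fixed element of $\mB$, which creates no new errors. It then deletes two distinct symbols from its word, by any fixed rule, for as long as this is possible. Call what remains its \textbf{residue}.

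At a node with $n$ incoming edges, the residue is a constant word over $\mB$ whose length is one of $n,n-2,n-4,\ldots$. The number of such words is
\begin{equation}\label{eq:R}
R_M(n)=M,\ M+1,\ 2M,\ 2M+1,\ 3M,\ \ldots\qquad\text{for } n=1,2,3,4,5,\ldots,
\end{equation}
where the term $+1$ counts the empty word. Since $R_M(t)\le R_M(t+1)=M(m+1)+\alpha\le|\mA|$, each node can report its residue to $T$ with one symbol.

Consider the concatenation of the words held by the two nodes. Before the deletions, its majority is the symbol sent by the source. A deletion shortens it by two and removes at most one copy of that symbol, which therefore stays the majority. So $T$ recovers the codeword from the majority of the concatenated residues.
\end{proof}

A code of size $1$ is always unambiguous, so the two lemmas give the capacity.

\begin{theorem}[see {\cite[Theorem~3.8]{hkkr}}]
\label{thm:E}
Let $t=2m+\alpha\ge1$ with $\alpha\in\{0,1\}$. For every alphabet~$\mA$,
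$$\CC_1(\mathfrak{E}_t,\mA,\mU_S,t)=\log_{|\mA|}\max\left\{1,\left\lfloor\frac{|\mA|-\alpha}{m+1}\right\rfloor\right\}.$$
\end{theorem}

\begin{example}
For $t=1$, the residue at $V_2$ is either $aa$ or empty. The empty word plays the role of the alarm symbol in the known scheme for the Diamond Network~\cite{diamond,decoding}. For $t=2$, $|\mA|=4$ and $\mB=\{0,1\}$, the residues are $00$, $11$ and the empty word at $V_1$, and $0$, $1$, $000$, $111$ at $V_2$. If $00000$ is corrupted to $00\mid101$, the terminal learns $00\mid1$ and decodes to $0$.
\end{example}

\begin{remark}
We note two differences from~\cite{hkkr}. First, the formula is stated there without the maximum. This matters only if $|\mA|<m+1+\alpha$, when the floor vanishes and the capacity is~$0$. Second, the scheme for even $t$ in~\cite[Lemma~3.7]{hkkr} needs a correction as written. For $t=4$, say, its node $V_2$ gives the same output on $a^5$ and $a^4b$, although $b^4\mid a^5$ and $b^4\mid a^4b$ have different majorities. Lemma~\ref{lem:lower} confirms the bound claimed there.
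\end{remark}

\section{Simple 2-Level Networks with \texorpdfstring{$2t+1$}{2t+1} Source Edges}
\label{sec:general}

The argument above does not depend on the number of nodes. The only new point is that a node seeing more than $t+1$ edges may shorten a long residue. Recall from~\eqref{eq:R} that $R_M(n)$ equals $M\lceil n/2\rceil$ for odd $n$ and $Mn/2+1$ for even $n$.

\begin{theorem}
\label{thm:general}
Let $\mN=([n_1,\ldots,n_k],[o_1,\ldots,o_k])$ with $n_1+\cdots+n_k=2t+1$, and let $M\ge2$. Against an adversary who changes at most $t$ symbols on $\mU_S$, there is an unambiguous code of size $M$ for some network code if and only if $M\le|\mA|$ and
$$R_M\bigl(\min\{n_\ell,\,2t+2-n_\ell\}\bigr)\le|\mA|^{o_\ell}\qquad\text{for all }\ell.$$
\end{theorem}

\begin{proof}
For a node with $n$ incoming edges, put $h=\max\{0,n-t-1\}$ and $n^*=n-2h$, so that $n^*=\min\{n,2t+2-n\}\ge1$.

Suppose that the code exists. As in Lemma~\ref{lem:upper}, we have $M\le|\mA|$ and may take the code to be $\{a^{2t+1}\mid a\in\Z_M\}$. Fix a node, and take the pairs $(a,i)$ with $a\in\Z_M$ and $h\le i<n/2$, together with $(0,n/2)$ if $n$ is even. There are $R_M(n^*)$ of them. Let $y_{a,i}=a^{n-i}(a+1)^i$. If $(a,i)\ne(a',j)$ and $i\le j$, then $i<n/2$, and some $b\ne a$ occurs more than $i$ times in $y_{a',j}$: take $b=a+1$ if $a'=a$, and $b=a'$ otherwise. Place $a^{t+1-n+i}b^{t-i}$ on the other $2t+1-n$ source edges; the exponents are nonnegative since $h\le i\le t$. This completes $y_{a,i}$ to a word with majority $a$, and $y_{a',j}$ to a word with majority $b$. The node therefore needs $R_M(n^*)$ distinct outputs.

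Conversely, use the scheme of Lemma~\ref{lem:lower}, but let a node with residue $a^r$ report $a^{\min\{r,n^*\}}$. As $n^*\equiv n\pmod 2$, there are at most $R_M(n^*)$ possible reports, and they fit on the outgoing edges. A residue is shortened only if $n>t+1$, which holds for at most one node. In that case the other residues have total length at most $2t+1-n<n^*$. Hence $a$ is the majority of the concatenated residues both before and after the shortening, and $T$ still decodes correctly.
\end{proof}

\begin{example}
Family~C consists of the networks $([t,t+1],[t,t])$ with $t\ge2$. For these we have $R_{|\mA|}(t)\le R_{|\mA|}(t+1)\le t|\mA|\le|\mA|^t$. Theorem~\ref{thm:general} thus gives capacity $1$, which recovers a result of~\cite{decoding}.
\end{example}

\section{Conclusions and Future Research Questions}
\label{sec:conclusion}

With $2t+1$ source edges and up to $t$ errors on them, decoding in a simple 2-level network amounts to finding a majority, and cancellation does so with the fewest possible outputs at every node. With more source edges, an unambiguous code need not be a repetition code, and our converse no longer applies. This suggests the following question.

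\begin{enumerate}
\item Is there an analogue of the residue for other outer codes that gives sharp bounds for Families A and~B of~\cite{decoding}?
\end{enumerate}

\end{document}
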